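# Optimal Learning Rates for Approximate Bayesian Computation via Saddle Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive ABC (P-ABC), due to Yang, Dai, Kiyavash and He, learns a posterior by solving an empirical saddle point problem between a generator class and a critic class. Their bound on its excess $f$-divergence is of order $\sqrt{D/N}$ up to logarithms, for $N$ simulations and pseudo-dimension $D$. We show that, for divergences with positive curvature and convex generator classes, the same estimator attains $D\log(N/D)/N$, even under misspecification. We then determine the minimax rate up to constants, for both convex and arbitrary generator classes. P-ABC is optimal over arbitrary classes but not over convex ones. There the optimal rate is attained by a new estimator, in which the critic's error enters squared. The Kullback–Leibler divergence is the only smooth, positively curved $f$-divergence for which the cost of the critic can be removed entirely. The upper bounds hold for $\beta$-mixing simulations.

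## 1 Introduction

Approximate Bayesian computation (ABC) infers a parameter $\theta$ from data $y$ using only simulated pairs $(\theta_i,y_i)$, $i\le N$. Yang et al. [2018] proposed to learn the whole map $y\mapsto p(\theta|y)$ by minimizing an $f$-divergence over a class $\mathcal P$ of conditional densities, called generators. The divergence is written as a maximum over a class $\mathcal U$ of critics, as in Nguyen et al. [2010] and Nowozin et al. [2016].

Their main theorem bounds the excess divergence $\epsilon_N$ of the empirical saddle point over the best generator. For bounded classes of pseudo-dimension $D$ and mixing coefficients $\beta_m\le\bar\beta e^{-bm^\kappa}$, it gives, with probability $1-\delta$,
$$\epsilon_N\lesssim\sqrt{\frac{(D\log N+\log(1/\delta))^{1+1/\kappa}}{N}}.\tag{1}$$
Later work that bears on (1) is of two kinds.

**Bounds for adversarial estimators.** For the Jensen–Shannon divergence with $d$ generator parameters and $D$ critic parameters, Biau et al. [2020] obtain the rate $\sqrt{(d+D)/N}$. The closest result to ours is the oracle inequality of Puchkin et al. [2024], which also accounts for sampling from the generator. When the critics are exact, its remainder is
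$$\sqrt{\Delta(d+D)\log N/N}+(d+D)\log N/N,$$
where $\Delta$ is the divergence of the best generator. For fixed $\Delta>0$ this is again of order $N^{-1/2}$. Shen et al. [2022] and Kaji et al. [2023] prove asymptotic normality for regular generators of fixed dimension. Fast rates for general saddle point problems [Pirau, 2023, Zhu et al., 2024] assume strong concavity in the critic's parameters.

**Bounds for orthogonal estimators.** The error of a nuisance estimate enters a Neyman-orthogonal loss only at second order [Foster and Syrgkanis, 2023]. Van der Laan [2026] treats nuisances fitted on the same sample, and Kennedy et al. [2023] apply the principle to $f$-divergence projections. Lower bounds are known for scalar targets, given either the accuracy of a pilot estimate [Balakrishnan et al., 2023] or a complexity budget for the nuisance class [Gu et al., 2026, Hu and Simchi-Levi, 2026].

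These results do not say what the right-hand side of (1) should be. We answer that question. Let $d\le D$ be the pseudo-dimensions of $\mathcal P$ and $\mathcal U$. Let the *leverage* $\Lambda$ be the largest squared ratio of the sup norm to the $L^2$ norm of a difference of generators. For independent simulations, the minimax excess divergence is as follows.

| Generator class | Divergences other than KL | KL |
|---|---|---|
| arbitrary | $\sqrt{d/N}+\frac DN\log\frac ND$ | $\sqrt{d/N}$ |
| convex | $D/N$ | $d/N$ |
| convex, leverage $\Lambda\le N/D$ | $\frac dN+\Lambda\big(\frac DN\big)^2\log^2\big(e+\frac N{\Lambda D}\big)$ | $d/N$ |

The last column consists of the familiar rates of maximum likelihood. The middle column is, to our knowledge, new. We make three contributions.

- We improve (1) for the original estimator (Theorem 1). For convex $\mathcal P$, the new bound is at most a constant times the square of (1). For arbitrary $\mathcal P$, the critic's dimension no longer appears under the square root.
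- We introduce an estimator that fits one critic for each pair of generators, and show that it attains the last two rows (Theorem 2). The original estimator does not (Proposition 2).
- We prove matching lower bounds, logarithms included (Theorem 3).

## 2 The Saddle Point Formulation

Let $P$ be the law of $(\theta,y)$ on a product of standard Borel spaces, and let $P_N$ be the empirical measure. For a conditional density $q$, write $K_qf(y)=\int f(\theta,y)q(\theta|y)\,d\theta$. For a convex function $\nu:\mathbb R\to(-\infty,\infty]$ with $\nu(1)=0$, the divergence between the true and the generated joint laws is
$$F(q)=PK_q\,\nu(p/q).$$
Let $q^*$ minimize $F$ over $\mathcal P$, and put $\Delta=F(q^*)$ and $\epsilon(q)=F(q)-F(q^*)$.

### 2.1 Saddle Point Objectives

With $\nu^*$ the Fenchel dual of $\nu$, define
$$\phi(q,u)=u-K_q\nu^*(u),\qquad \Phi(q,u)=P\phi(q,u),\qquad\widehat\Phi_N(q,u)=P_N\phi(q,u).$$
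The P-ABC estimator analyzed in (1) is
$$q_N^*\in\operatorname*{argmin}_{q\in\mathcal P}\ \sup_{u\in\mathcal U}\widehat\Phi_N(q,u).\tag{2}$$

Fix a compact interval $I$ with $1$ in its interior, and let $J=\nu'(I)$. We assume the following.

- **(A1) Curvature.** The function $\nu$ is $C^2$ with $\nu''>0$ on a neighborhood of $I$.
- **(A2) Boundedness.** Every $u\in\mathcal U$ takes values in $J$. For every $q\in\mathcal P$, the ratio $p/q$ takes values in $I$, with $0/0=1$.

Throughout, $c$ and $C$ are positive constants that depend only on $\nu$ and $I$. Let $\tau=(\nu^*)'$, which is the inverse of $\nu'$. The optimal critic against $q$ is $u_q=\nu'(p/q)$. Define
$$G_q(u)=F(q)-\Phi(q,u),\qquad V(q)=P(u_q-u_{q^*})^2.$$

**Proposition 1.** Assume (A1) and (A2). For every $q\in\mathcal P$ and every $J$-valued function $u$,
$$G_q(u)\ge c\,(P+PK_q)(u-u_q)^2,\qquad V(q)\le C(\epsilon(q)+\Delta).\tag{3}$$
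If $\mathcal P$ is convex, then $V(q)\le C\epsilon(q)$.

*Proof.* **Step 1.** Since $p=q\,\tau(u_q)$ and $F(q)=\Phi(q,u_q)$,
$$G_q(u)=PK_q\big[\nu^*(u)-\nu^*(u_q)-\tau(u_q)(u-u_q)\big].$$
The first inequality follows because $\nu^*$ is strongly convex on $J$ and $p\le Cq$.

**Step 2.** The constant critic $\nu'(1)$ has $\Phi(q,\nu'(1))=0$. Step 1 therefore gives $P(u_q-\nu'(1))^2\le CF(q)$. Applying this to $q$ and $q^*$ gives the second inequality.

**Step 3.** Let $\mathcal P$ be convex and put $\tilde q=(q+q^*)/2$. Since $\Phi$ is affine in the generator,
$$2F(q^*)\le2\Phi(\tilde q,u_{\tilde q})=F(q)+F(q^*)-G_q(u_{\tilde q})-G_{q^*}(u_{\tilde q}).$$
Hence $\epsilon(q)\ge G_q(u_{\tilde q})+G_{q^*}(u_{\tilde q})\ge cV(q)$. $\square$

### 2.2 The Classes $\mathcal P$ and $\mathcal U$

Each theorem will use some of the following conditions.

- **(A3) Dimensions.** The pseudo-dimensions of $\mathcal P$ and $\mathcal U$ are at most $d$ and $D$, where $1\le d\le D$.
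- **(A4) Exact critics.** For each $q\in\mathcal P$, some $u\in\mathcal U$ agrees with $u_q$ on $\{q>0\}$.
- **(A5) Smoothness.** We have $I\subset(0,\infty)$, and $\nu$ is $C^3$ with $\nu''>0$ on $(0,\infty)$.

**Critics as density ratios.** Under (A2) and (A5), the posterior and all generators have the same support, and we restrict all functions to it. Fix any $q_0\in\mathcal P$ and write
$$\bar q=q/q_0,\qquad\bar p=p/q_0,\qquad K=K_{q_0},\qquad\mu=PK,\qquad\|\cdot\|=\|\cdot\|_{L^2(\mu)}.$$
Each critic $u$ proposes the value $\tau(u)$ for $\bar p$. Put
$$\mathcal R=\{\tau(u):u\in\mathcal U\},\qquad\alpha=\inf_{r\in\mathcal R}\|r-\bar p\|^2.$$
Then $\alpha=0$ as soon as $\mathcal U$ contains the single critic $u_{q_0}$.

**Leverage.** We say that $\mathcal P$ has leverage at most $\Lambda$ if
$$\sup|\bar q-\bar q'|^2\le\Lambda\|\bar q-\bar q'\|^2\qquad\text{for all }q,q'\in\mathcal P.$$
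The value $\Lambda=\infty$ imposes no restriction.

### 2.3 Discussions

**Relationship with the original hypotheses.** Yang et al. assume $|u|\le C_u$ and $\nu^*(u)\le C_\nu$. Their proof also uses (A4), when it identifies $F(q)$ with $\max_{u\in\mathcal U}\Phi(q,u)$. These conditions imply (A1) and (A2) for all four $f$-divergences they list: KL, Pearson $\chi^2$, Hellinger and Jensen–Shannon. They also imply (A5), except for $\chi^2$, where (A5) adds a positive lower bound on the ratios. If their $D$ is read as the pseudo-dimension of the loss class $\{\phi(q,u)\}$, Theorem 1(i) and (ii) remain valid with $d=D$.

**The need for curvature and convexity.** A rate near $1/N$ cannot hold for every convex $\nu$. In total variation, even a Bernoulli law cannot be learned faster than $N^{-1/2}$. Nor can it hold for every $\mathcal P$, by Theorem 3. Mixtures of fixed conditional densities form convex classes. Neural samplers and softmax-gated mixtures generally do not, and the relevant bound for them is Theorem 1(i).

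## 3 Algorithm and Theory

### 3.1 The Paired ABC Algorithm

In (2), the critic overfits by an amount that varies with the generator, and this variation displaces the minimizer. We remove the effect by evaluating two competing generators with a common density ratio. The ratio is fitted with weights that concentrate where the two generators differ.

---

**Algorithm 1** Paired ABC

**Input:** the simulations, the classes $\mathcal P$ and $\mathcal R$, and $q_0\in\mathcal P$.

1. For each unordered pair $\{q,q'\}\subset\mathcal P$, put $w=|\bar q-\bar q'|$ and choose
$$\hat r=\hat r_{\{q,q'\}}\in\operatorname*{argmin}_{r\in\mathcal R}P_N\big[K(wr^2)-2wr\big].$$
2. Put $T(q,q')=\widehat\Phi_N\big(q,\nu'(\hat r/\bar q)\big)-\widehat\Phi_N\big(q',\nu'(\hat r/\bar q')\big)$.

**Output:** $\hat q\in\operatorname*{argmin}_{q\in\mathcal P}\sup_{q'\in\mathcal P}T(q,q')$.

---

The algorithm needs no sample splitting and no knowledge of $d$, $D$, $\Lambda$, $\alpha$ or the mixing rate. It does need the ratios $q/q_0$. Step 2 is an orthogonal estimate in the sense of Foster and Syrgkanis [2023] and Kennedy et al. [2023]. Minimizing the worst pairwise comparison follows Audibert and Catoni [2011] and Baraud et al. [2017]. The pair-dependent weights in Step 1 are what give the exact logarithm in Theorem 2.

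### 3.2 Theoretical Properties

Let the simulations be stationary with marginal law $P$ and $\beta$-mixing coefficients $\beta_m$. Given $\delta\in(0,1)$, take an integer $1\le m\le N$ with $N\beta_m\le\delta/2$, and put
$$n=\lfloor N/m\rfloor,\qquad t=\log(e/\delta),\qquad\rho_n=\frac Dn\log\Big(e+\frac nD\Big).$$
For independent simulations, $n=N$. Under the mixing condition of (1), one can take $m$ of order $\log^{1/\kappa}(N/\delta)$.

**Learning bound for P-ABC.** The first result is proved in Appendix B.

**Theorem 1.** Assume (A1)–(A4). The estimator (2) satisfies each of the following with probability at least $1-\delta$.

(i) For arbitrary $\mathcal P$,
$$\epsilon(q_N^*)\le C\left[\sqrt{\frac{\Delta\,\big(d\log(e+1/\Delta)+t\big)}{n}}+\rho_n+\frac tn\right].$$
The first term is at most $C\sqrt{(d+t)/n}$, and is read as zero if $\Delta=0$.

(ii) For convex $\mathcal P$, whatever the value of $\Delta$,
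$$\epsilon(q_N^*)\le C\,(\rho_n+t/n).$$

If $I\subset(0,\infty)$, then (A4) can be dropped at the cost of adding $C\sup_{q\in\mathcal P}\inf_{u\in\mathcal U}G_q(u)$ to both bounds.

**Learning bound for paired ABC.** Define
$$\Gamma_n(D,\Lambda)=\min\left\{\frac Dn,\ \Lambda\Big(\frac Dn\Big)^2\log^2\Big(e+\frac n{\Lambda D}\Big)\right\}.$$
The next result is proved in Appendix C.

**Theorem 2.** Assume (A1)–(A3) and (A5). Let $\mathcal P$ be convex with leverage at most $\Lambda\in[1,\infty]$. With probability at least $1-\delta$, Algorithm 1 satisfies
$$\epsilon(\hat q)\le C\left[\frac{d+t}n+\Gamma_n(D,\Lambda)+\min\{\alpha,\Lambda\alpha^2\}\right].$$
For $\nu(x)=x\log x$, the algorithm is maximum likelihood and the last two terms can be omitted.

**Optimality.** Fix $\nu$ and $I$, and let the simulations be independent. Define
$$\mathfrak M_{\rm all}=\sup_{\mathcal P,\,\mathcal U}\ \inf_{\tilde q}\ \sup_P\ \mathbb E\,\epsilon(\tilde q).$$
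The outer supremum is over all spaces and classes satisfying (A3). The infimum is over all $\mathcal P$-valued estimators, which may depend on both classes. The inner supremum is over laws satisfying (A2) and (A4). Define $\mathfrak M_{\rm cvx}$ in the same way, but with $\mathcal P$ convex, $q_0\in\mathcal P$ given, and leverage at most $\Lambda$.

**Theorem 3.** Assume (A1) and (A5). There is a constant $C_0=C_0(\nu,I)$ such that the following holds whenever $D\ge C_0d$, $N\ge C_0D$ and $C_0d\le\Lambda\le\infty$.

(i) If $x\nu''(x)$ is not constant on $I$, then
$$\mathfrak M_{\rm all}\asymp\sqrt{d/N}+\rho_N,\qquad\mathfrak M_{\rm cvx}\asymp d/N+\Gamma_N(D,\Lambda).$$

(ii) Otherwise $F$ is a multiple of the KL divergence, and
$$\mathfrak M_{\rm all}\asymp\sqrt{d/N},\qquad \mathfrak M_{\rm cvx}\asymp d/N.$$

The implied constants depend only on $\nu$ and $I$.

The proof is in Appendix D. The terms in $D$ are unavoidable already for two generators in the first case, and for a line segment of generators in the second.

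## 4 Examples

### 4.1 A One-Parameter Generator

Theorem 1(ii) is sharp for the estimator (2), for every divergence satisfying (A1).

**Proposition 2.** Assume (A1), $D\ge4$ and $N\ge C_0D$, with $C_0=C_0(\nu,I)$ large enough. There is a problem with independent simulations, satisfying (A2)–(A4), in which $\mathcal P$ is convex, $d=\Lambda=1$ and $\Delta=0$. In this problem, with probability at least $1/2$, every solution of (2) has $\epsilon(q_N^*)\ge c\rho_N$.

The proof is in Appendix E. Take $D\asymp\sqrt N/\log N$ in this problem and assume (A5). Then P-ABC has expected error of order $N^{-1/2}$, while paired ABC has expected error $O(1/N)$.

### 4.2 Smooth Posteriors

Suppose $\bar p$ lies in a Hölder ball of smoothness $s$ on $[0,1]^k$. Let $\mathcal R$ consist of piecewise polynomials of degree $\lfloor s\rfloor$ on a regular grid, with $D$ coefficients, clipped to $I$. Then $\alpha=O(D^{-2s/k})$.

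For a fixed convex class of finite leverage, Theorem 2 with $D\asymp(n/\log n)^{k/(2s+k)}$ gives
$$\epsilon(\hat q)=O\left(\frac{d+t}n+\Lambda\Big(\frac{\log n}n\Big)^{4s/(2s+k)}\right).$$
The first term dominates when $s>k/2$, although neither class need contain the truth. This is the usual threshold for first-order debiasing. We do not claim that it is optimal for Hölder balls.

## 5 Conclusion

For divergences with positive curvature and convex generators, the learning bound of P-ABC can be squared. Sharing a weighted critic between competing generators improves it further, to the minimax rate. Two questions remain open. Our lower bounds concern independent simulations, so they do not determine the best dependence on the mixing rate. Also, Theorem 2, like (1), concerns the solution of an empirical problem, and we give no efficient method for computing it.

# Appendix

As usual, suprema and estimators are assumed measurable. If an empirical minimum is not attained, a minimizer to within $1/N$ may be used. This adds $O(1/N)$ to the upper bounds, and we suppress it. A union bound over a fixed number of events replaces $t$ by $t+C$, which changes only constants.

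## A Technical Lemmas

**Coupling.** Berbee's lemma [1979] states that, on an enlarged probability space, a variable $Y$ has a copy independent of $X$ that differs from $Y$ with probability $\beta(X,Y)$.

Apply it successively along each residue class modulo $m$. This gives a sample that is i.i.d. with law $P$ within each class, and that equals the original sample outside an event of probability at most $N\beta_m\le\delta/2$. Each class has $n$ or $n+1$ elements. In Appendices A–C we work with this sample, and $t\ge1$ is arbitrary.

**Standard facts.** Write $\mathcal N$ for covering numbers. A class bounded by a constant, with pseudo-dimension at most $k\geq1$, satisfies
$$\log\mathcal N(\varepsilon,L^2(Q))\le Ck\log(e+1/\varepsilon)\tag{4}$$
for every probability measure $Q$ [Haussler, 1995].

Next, take an i.i.d. sample of size $n'$ and a class with $|f|\le B$ and $Pf^2\le v$. Let $\mathfrak R$ be its expected absolute Rademacher average. Put $X=\sup_f|(P_{n'}-P)f|$ and $\hat v=\sup_fP_{n'}f^2$. We use the following [Boucheron et al., 2013, Chapters 11–13].

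- Symmetrization and contraction give $\mathbb EX\le2\mathfrak R$ and $\mathbb E\hat v\le v+8B\mathfrak R$.
- Dudley's bound gives $\mathfrak R\le Cn'^{-1/2}\,\mathbb E\int_0^{\sqrt{\hat v}}\sqrt{1+\log\mathcal N(\varepsilon,L^2(P_{n'}))}\,d\varepsilon$.
- Talagrand's inequality gives $X\le2\mathbb EX+C\sqrt{vt/n'}+CBt/n'$ with probability at least $1-e^{-t}$.

The next two lemmas adapt standard localization arguments [Bartlett et al., 2005, Giné and Koltchinskii, 2006, van der Vaart and Wellner, 2011].

**Lemma 1.** Let $X_i$ be random variables and let $E_i\ge0$ be numbers. Let $a(t)>0$, with $a(t)/t$ nonincreasing. Suppose that for all $s>0$ and $t\ge1$,
$$\sup_{E_i\le s}X_i\le s/8+a(t)$$
with probability at least $1-e^{-t}$. Then, with probability at least $1-e^{-t}$, we have $X_i\le E_i/2+4a(t)$ for all $i$.

*Proof.* Put $s_j=8\cdot2^ja(t)$ and apply the hypothesis at $(s_j,t+j)$ for every $j\ge1$. The failure probabilities sum to less than $e^{-t}$. Also $a(t+j)\le(1+j)a(t)\le s_j/8$.

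Given $i$, take the least $j\ge1$ with $E_i\le s_j$. Then $X_i\le s_j/4=s_{j-1}/2\le\max\{E_i/2,\,4a(t)\}$. $\square$

Say that a class has *type* $(k,\sigma)$, where $k\ge1$, if the following holds for i.i.d. samples of size $n'\in\{n,n+1\}$. There is a random variable $S\geq0$ with $\mathbb ES\le\sigma$ such that, almost surely,
$$\log\mathcal N(\varepsilon,L^2(P_{n'}))\le k\log(e+S/\varepsilon)\qquad\text{for all }\varepsilon>0.$$

**Lemma 2.** Let $\{f_i\}$ have type $(k,\sigma)$, with $|f_i|\le B$. Put
$$L(v)=\log\Big(e+\frac{\sigma}{\sqrt{v+B^2k/n}}\Big).$$
Each of the following holds with probability at least $1-e^{-t}$.

(a) For a given $v>0$,
$$\sup_{Pf_i^2\le v}|(P_N-P)f_i|\le C\sqrt{\frac{v(kL(v)+t)}n}+\frac{CB(kL(v)+t)}n.$$

(b) If $Pf_i^2\le CBE_i$ for all $i$, then for all $i$,
$$|(P_N-P)f_i|\le \frac{E_i}2+\frac{CB(kL(0)+t)}{n}.$$

*Proof.* First consider one residue class and the functions with $Pf_i^2\le v$. Let
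$$\mathcal J(x,s)=\int_0^x\sqrt{\log(e+s/\varepsilon)}\,d\varepsilon.$$
This function is nondecreasing in both arguments. It is jointly concave, because $\mathcal J(x,s)=s\mathcal J(x/s,1)$ and $\mathcal J(\cdot,1)$ is concave. It also satisfies $\mathcal J(x,s)\le Cx\sqrt{\log(e+s/x)}$.

Take $x^2=v+8B\mathfrak R+B^2k/n$. Dudley's bound and Jensen's inequality give
$$\mathfrak R\le C\sqrt{k/n}\,\mathcal J(x,\sigma)\le Cx\sqrt{kL(v)/n}.$$
Solving for $\mathfrak R$ yields $\mathfrak R\le C\sqrt{vkL(v)/n}+CBkL(v)/n$.

Integrating Talagrand's inequality shows that the supremum for this residue class has $L^t$ norm bounded by the right-hand side of (a). The supremum for the full sample is at most a convex combination of the $m$ suprema. By Minkowski's inequality, its $L^t$ norm obeys the same bound. Markov's inequality, in the form $\mathbb P(X>e\|X\|_t)\le e^{-t}$, proves (a).

For (b), take $v=CBs$ in (a) and use $L(v)\le L(0)$. The resulting bound is at most $s/8+CB(kL(0)+t)/n$, so Lemma 1 applies. $\square$

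Finally, let $K'$ be any of the kernels $K_q$ or $K_p$, and put $Q=(P_{n'}+P_{n'}K')/2$. Jensen's inequality gives
$$\|H_1-K'H_2\|_{L^2(P_{n'})}\le\sqrt2\,\big(\|H_1\|_{L^2(Q)}+\|H_2\|_{L^2(Q)}\big).\tag{5}$$

## B Proof of Theorem 1

**Step 1: separating the two players.** Let $\ell_q=\phi(q,u_q)$, so that $P\ell_q=F(q)$. By (A4) and (2),
$$P_N\ell_{q_N^*}\le\sup_u\widehat\Phi_N(q_N^*,u)\le\sup_u\widehat\Phi_N(q^*,u).$$
Therefore
$$\epsilon(q_N^*)\le(P-P_N)(\ell_{q_N^*}-\ell_{q^*})+\sup_{u\in\mathcal U}P_N\big[\phi(q^*,u)-\ell_{q^*}\big].\tag{6}$$

**Step 2: the critic.** The function $\phi(q^*,u)-\ell_{q^*}$ is bounded by $C$ and has mean $-G_{q^*}(u)$. By (3), its second moment is at most $CG_{q^*}(u)$. By (4) and (5), these functions form a class of type $(CD,C)$. Lemma 2(b) bounds the last term of (6) by $C(\rho_n+t/n)$.

**Step 3: the generator.** Let $c_*=\min_J\nu^*$. Define $h=(\nu^*-c_*)/\tau$ on $J$, with $h=0$ at a zero of $\tau$. Strong convexity gives $0\le\nu^*-c_*\le C\tau^2$. So $h$ is continuous, and $h'=1-(\nu^*-c_*)\tau'/\tau^2$ is bounded where $\tau\neq0$. Thus $h$ is Lipschitz.

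Since $p=q\tau(u_q)$, we have
$$\ell_q=u_q-K_ph(u_q)-c_*.$$
It follows that $P(\ell_q-\ell_{q^*})^2\le CV(q)$.

At each point of $\{p>0\}$, the value of $u_q$ is a strictly decreasing function of the value of $q$. So $\{u_q\}$ has pseudo-dimension at most $d$ on that set. By (4) and (5), the class $\{\ell_q-\ell_{q^*}\}$ has type $(Cd,C)$.

If $D$ instead bounds the pseudo-dimension of $\{\phi(q,u)\}$, then (4) directly gives type $(CD,C)$ for the classes in Steps 2 and 3.

**Step 4: conclusion.** If $\mathcal P$ is convex, Proposition 1 and Lemma 2(b) give, for all $q$,
$$|(P_N-P)(\ell_q-\ell_{q^*})|\le\epsilon(q)/2+C\big(d\log(e+n/d)+t\big)/n.$$
The function $x\mapsto x\log(e+n/x)$ is increasing, so (6) proves (ii).

In general, put $L=\log(e+1/(\Delta+d/n))$. By (3) and Lemma 2(a) with $v=C(s+\Delta)$,
$$\sup_{\epsilon(q)\le s}|(P_N-P)(\ell_q-\ell_{q^*})|\le\frac s8+C\sqrt{\frac{\Delta(dL+t)}n}+C\,\frac{dL+t}n.$$
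Lemma 1 and (6) prove (i), because $L\le\log(e+1/\Delta)$ and $dL/n\le\rho_n$. The simplification of the first term uses $\Delta\le C$.

**Step 5: inexact critics.** Suppose $I\subset(0,\infty)$. Then $\phi(q,u)=u-K_p[\nu^*(u)/\tau(u_q)]$, and the integrand is Lipschitz in $(u,u_q)$. Hence the class $\{\phi(q,u)-\ell_q\}$, indexed by both $q$ and $u$, has type $(CD,C)$.

Put $a=C(\rho_n+t/n)$. As in Step 2, Lemma 2(b) gives, for all $q$,
$$-\tfrac32\inf_uG_q(u)-a\le\sup_u\widehat\Phi_N(q,u)-P_N\ell_q\le a.$$
So (6) holds with its last term replaced by $\frac32\sup_q\inf_uG_q(u)+2a$. Steps 3 and 4 do not otherwise use (A4). $\square$

## C Proof of Theorem 2

### C.1 Decomposition of the Comparison

All values of $\bar q$, $\bar p$ and $r\in\mathcal R$ lie in a compact subinterval of $(0,\infty)$ determined by $I$. Let $W(x,r)=x\nu(r/x)$, and let subscripts on $W$ denote partial derivatives. Then
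$$\psi(q,r):=\phi\big(q,\nu'(r/\bar q)\big)=W_r(\bar q,r)-K\big[rW_r(\bar q,r)-W(\bar q,r)\big].$$
Write $g=\bar q-\bar q^*$ and $E(q,r)=\mu\big[|g|(r-\bar p)^2\big]$. Define
$$\begin{aligned}
f^{(1)}_q&=\psi(q,\bar p)-\psi(q^*,\bar p),\\
f^{(2)}_{q,r}&=\psi(q,r)-\psi(q^*,r)-f^{(1)}_q,\\
f^{(3)}_{q,r}&=K\big[|g|(r^2-\bar p^2)\big]-2|g|(r-\bar p).
\end{aligned}$$
The ratio $\hat r=\hat r_{\{q,q^*\}}$ minimizes $P_Nf^{(3)}_{q,r}$ over $r$, and
$$T(q,q^*)=P_Nf^{(1)}_q+P_Nf^{(2)}_{q,\hat r}.\tag{7}$$

Since $dP=\bar p\,d\mu$, Taylor's formula gives
$$P\psi(q,r)=\mu\big[W(\bar q,r)+(\bar p-r)W_r(\bar q,r)\big]=F(q)-\mu\Big[\int_r^{\bar p}(\bar p-z)W_{rr}(\bar q,z)\,dz\Big].$$
By (A5), $W_{xrr}$ is bounded on the relevant range. Therefore
$$Pf^{(1)}_q=\epsilon(q),\qquad|Pf^{(2)}_{q,r}|\le CE(q,r),\qquad Pf^{(3)}_{q,r}=E(q,r).\tag{8}$$

Each of the three functions has the form $H_1-KH_2$. For $f^{(1)}$, both components satisfy $|H(q)|\le C|g|$ and $|H(q)-H(q')|\le C|g-g'|$, where $g'=\bar q'-\bar q^*$. For $f^{(2)}$ and $f^{(3)}$, both components satisfy
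$$|H(q,r)|\le C|g||r-\bar p|,\qquad|H(q,r)-H(q',r')|\le C|g-g'|+C|g'||r-r'|.\tag{9}$$
For $f^{(3)}$ this is immediate. For $f^{(2)}$ it holds because the components are double differences of the $C^2$ functions $W_r$ and $rW_r-W$.

### C.2 Local Entropy

The functions $g$ span a space of dimension at most $d$. Otherwise, $d+1$ of them would have an invertible evaluation matrix at some $d+1$ points. By convexity, the evaluations of $\mathcal P$ at those points would contain an open set. The points would then be shattered, contrary to (A3).

The function $\bar q=\bar p/\tau(u_q)$ is Lipschitz in $u_q$, and $\mu\le CP$. So Proposition 1 gives $\|g\|^2\le C\epsilon(q)$. Fix $s>0$ and restrict attention to generators with $\epsilon(q)\le s$. They satisfy
$$\|g\|\le\sigma:=C\sqrt s,\qquad|g|\le B:=\min\{\sqrt\Lambda\,\sigma,\ C\}.$$

For an i.i.d. sample of size $n'\in\{n,n+1\}$, let $Q=(P_{n'}+P_{n'}K)/2$ and $S=\sup_g\|g\|_{L^2(Q)}$. We claim that
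$$\mathbb ES\le\sigma':=C\big(\sigma+B\sqrt{d/n}\big).\tag{10}$$
For a sample from either $P$ or $\mu$, expand $g$ in an orthonormal basis and apply Cauchy–Schwarz. This bounds the Rademacher average of $\{g\}$ by $C\sigma\sqrt{d/n}$. By contraction, the largest empirical second moment has expectation at most $C\sigma^2+CB\sigma\sqrt{d/n}$.

This handles $P_{n'}$. It also handles $P_{n'}K$ by Jensen's inequality, because $P_{n'}K$ is the conditional mean, given the $y_i$, of the empirical measure of a sample from $\mu$. This proves (10).

The set $\{g\}$ has an $\varepsilon$-net in $L^2(Q)$ with at most $(1+2S/\varepsilon)^d$ points. By (5), the class $\{f^{(1)}_q\}$ has type $(Cd,C\sigma')$.

Since $\tau$ is increasing, $\mathcal R$ has pseudo-dimension at most $D$. For each net point $g'$ with $Qg'^2>0$, use (4) to cover $\mathcal R$ at radius $\varepsilon/S$ under the probability measure $g'^2\,dQ/Qg'^2$. If $Qg'^2=0$, one element of $\mathcal R$ suffices. By (9) and (5), the resulting pairs give $C\varepsilon$-nets for $\{f^{(2)}_{q,r}\}$ and $\{f^{(3)}_{q,r}\}$. Both classes therefore have type $(CD,C\sigma')$.

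### C.3 Learning Error

All three classes are bounded by $CB$. Apply Lemma 2(a) to the first, with $v=C\sigma^2$. By (10), $L(v)\le C$, so
$$\sup_{\epsilon(q)\le s}|(P_N-P)f^{(1)}_q|\le C\sigma\sqrt{(d+t)/n}+C(d+t)/n.\tag{11}$$

For $j=2,3$, (9) gives $P(f^{(j)}_{q,r})^2\le CB\,E(q,r)$. By Lemma 2(b) and $d\le D$, uniformly in $q$ and $r$,
$$|(P_N-P)f^{(j)}_{q,r}|\le\tfrac12E(q,r)+\xi,\qquad\xi=\frac{CB}n\Big[D\log\Big(e+\frac\sigma B\sqrt{\frac nD}\Big)+t\Big].\tag{12}$$

Taking $j=3$ and using the minimality of $\hat r$, we get
$$\tfrac12E(q,\hat r)-\xi\le P_Nf^{(3)}_{q,\hat r}\le\tfrac32\inf_rE(q,r)+\xi\le\tfrac32B\alpha+\xi.$$
Taking $j=2$ and using (8), we conclude that
$$|P_Nf^{(2)}_{q,\hat r}|\le C(B\alpha+\xi).\tag{13}$$

For $x>0$, the function $B\mapsto B\log(e+x/B)$ is increasing and is at most $B+x$. The two upper bounds on $B$ therefore give
$$\xi\le\frac{Ct}n+C\min\left\{\frac Dn+\sigma\sqrt{\frac Dn},\ \ \sigma\sqrt\Lambda\,\frac Dn\log\Big(e+\frac n{\Lambda D}\Big)\right\}.$$
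They also give $B\alpha\le\min\{C\alpha,\sigma\sqrt\Lambda\alpha\}$.

Combine (7), (11) and (13) with $\sigma^2=Cs$ and the inequality of arithmetic and geometric means. With probability at least $1-e^{-t}$,
$$\sup_{\epsilon(q)\le s}|T(q,q^*)-\epsilon(q)|\le\frac s8+a(t),$$
where
$$a(t)=C\Big[\frac{d+t}n+\Gamma_n(D,\Lambda)+\min\{\alpha,\Lambda\alpha^2\}\Big].$$
By Lemma 1, with probability at least $1-e^{-t}$, every $q\in\mathcal P$ satisfies
$$|T(q,q^*)-\epsilon(q)|\le\epsilon(q)/2+4a(t).$$

Since $T$ is antisymmetric, this implies $\sup_{q'}T(q^*,q')\le4a(t)$. The definition of $\hat q$ now gives
$$\epsilon(\hat q)/2-4a(t)\le T(\hat q,q^*)\le\sup_{q'}T(q^*,q')\le4a(t).$$
Thus $\epsilon(\hat q)\le16a(t)$.

For $\nu(x)=x\log x$, we have $\psi(q,r)-\psi(q',r)=\log(q'/q)$ for every $r$. So $\hat q$ maximizes the likelihood, $f^{(2)}=0$, and only (11) contributes. $\square$

## D Proof of Theorem 3

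For (i), the upper bounds follow by integrating Theorems 1(i) and 2 over $\delta$, with $n=N$ and $\alpha=0$.

For (ii), $\nu(x)=c_1x\log x+c_2(x-1)$ on $I$ with $c_1>0$, so $F$ is $c_1$ times the KL divergence. Maximum likelihood attains $d/N$ on convex classes by Theorem 2. It attains $\sqrt{d/N}$ on arbitrary classes, by Lemma 2(a) applied to $\{\log(p/q)\}$ with $v=C$.

The lower bounds use Assouad's lemma and Le Cam's method [Tsybakov, 2009], and the second-moment method for mixtures [Ingster and Suslina, 2003]. It suffices to obtain each summand on a separate problem.

### D.1 The Cost of the Generator

Let $y$ be uniform on $\{1,\dots,d\}$ and let $\theta\in\{\pm1\}$. Put $q_v(\theta|y)=(1+\theta v_y)/2$ for $v\in[-\eta,\eta]^d$. Choose the constant $\eta\le1/2$ so small that all ratios $q_w/q_v$ lie in $I$.

This class has pseudo-dimension at most $d$, and leverage $d$ relative to $q_0$. The class $\mathcal U=\{\nu'(q_w/q_v)\}$ is defined on $2d$ points, so its pseudo-dimension is at most $2d\le D$.

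Let $p=q_w$ with $w\in\{\pm\gamma\}^d$ and $\gamma=\frac\eta2\sqrt{d/N}$. Changing one sign of $w$ changes the sample law by at most $3N\gamma^2/d\le3/16$ in KL divergence, hence by at most $1/2$ in total variation. By Assouad's lemma, any estimator makes at least $d/4$ sign errors in expectation for some $w$.

Let $\mathsf D(a,a')$ be the divergence between the laws on $\{\pm1\}$ with means $a$ and $a'$. It is convex in $a$ and invariant under changing both signs. By (A1), $\mathsf D(a,a')\asymp(a-a')^2$ on $[-\eta,\eta]^2$.

For the convex class $\{q_v:v\in[-\eta,\eta]^d\}$, each sign error costs at least $c\gamma^2/d$. Hence $\mathfrak M_{\rm cvx}\ge cd/N$.

For the class $\{q_v:v\in\{\pm\eta\}^d\}$, convexity and $\mathsf D(\eta,\eta)=0$ show that each sign error costs
$$\frac{\mathsf D(-\gamma,\eta)-\mathsf D(\gamma,\eta)}d\ge\frac{2\gamma\,\mathsf D(\gamma,\eta)}{(\eta-\gamma)d}\ge\frac{c\gamma}d.$$
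Hence $\mathfrak M_{\rm all}\ge c\sqrt{d/N}$.

### D.2 The Cost of the Critic

**Step 1: constants.** Let $\zeta(x)=\nu(x)-x\nu'(x)$. Then $W_x(x,r)=\zeta(r/x)$ and $\zeta''=-(x\nu'')'$. In case (i), there is an interior point $x_0$ of $I$ with $\zeta''(x_0)\ne0$.

Choose $\eta\in(0,1/2)$ with $x_0\eta^2\le1/10$. Take it so small that the numbers $x_0(1+a)/(1+v)$, for $|a|,|v|\le\eta$, lie in a subinterval of $I$ on which $|\zeta''|\ge c$. Choose $\omega_0>0$ so that every $\omega\le\omega_0$ satisfies $\omega\max\{1,x_0\}\le1/2$ and $(1-\omega x_0)/(1-\omega)\in I$.

Let $\omega\in[D/N,\omega_0]$, and put $\lambda=N\omega/D\ge1$ and $k=\lfloor D/10\rfloor$. Let $M\ge2$ be the least power of two with $M\log M\ge\lambda$. Then
$$M\le C\lambda/\log(e+\lambda).\tag{14}$$

**Step 2: the problem.** Let $y$ be uniform on the vector space $\mathbb F_M^k$. For a hyperplane $H$ through the origin, put $f_H=\mathbf 1_H-1/M$. There are at least $M^{k-1}$ such hyperplanes. Distinct hyperplanes have linearly independent normals, so
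$$\mathbb Ef_Hf_{H'}=0\quad(H\ne H'),\qquad\mathbb Ef_H^2=\frac1M\Big(1-\frac1M\Big).$$

Let $\theta$ take values in $\{\pm1\}^2\cup\{\circ\}$. For $\theta=(i,j)$ and $|v|\le\eta$, define
$$q_v=\frac\omega4(1+vi),\qquad p_0=\frac{\omega x_0}4,\qquad p_H=\frac{\omega x_0}4\big(1+\eta j\,\mathbf 1\{i=1\}f_H(y)\big).$$
In each case the remaining mass is placed on $\circ$.

Let $\mathcal U$ consist of all $\nu'(p/q_v)$ with $p\in\{p_0\}\cup\{p_H\}$. Then (A2) and (A4) hold for each of these posteriors. The class $\{q_v\}$ is convex, with pseudo-dimension $1$ and leverage $1/\omega$ relative to $q_0$.

**Step 3: the dimension of $\mathcal U$.** Among any $k+1$ points of $\mathbb F_M^k$, one lies in the span of the others. So the hyperplanes have VC dimension at most $k$.

Fix $10k$ points $(\theta,y)$ and a threshold at each. By Sauer's lemma, the posteriors have at most $(10e)^k+1\le29^k$ restrictions to these points. For each restriction, each threshold comparison changes at most once as $v$ increases. The number of sign patterns is thus at most $(10k+1)29^k<2^{10k}$. So $\mathcal U$ has pseudo-dimension at most $D$.

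**Step 4: the posteriors cannot be distinguished.** Let $\mathbb P_0$ be the sample law under $p_0$. Let $\mathbb P_1$ be the uniform mixture over $H$ of the sample laws under $p_H$. For one observation,
$$\mathbb E_0\Big[\frac{p_Hp_{H'}}{p_0^2}\Big]=1+\frac{\omega x_0\eta^2}2\,\mathbb Ef_Hf_{H'}.$$
Only the diagonal terms contribute to the $\chi^2$ divergence. For $D\ge80$,
$$\chi^2(\mathbb P_1,\mathbb P_0)\le M^{1-k}\exp\Big(\frac{N\omega}{20M}\Big)\le M^{1-k+D/20}\le M^{-2}.$$
The total variation distance is therefore at most $1/4$.

**Step 5: the best generators differ.** Let $F_0(v)$ and $F_1(v)$ be the divergences of $q_v$ under $p_0$ and $p_H$. The latter does not depend on $H$. Up to an additive constant,
$$F_0(v)=\tfrac\omega2\big[W(1+v,x_0)+W(1-v,x_0)\big],$$
which is even in $v$. Since $W_{xx}(x,r)=r^2\nu''(r/x)/x^3$, both $F_0''$ and $F_1''$ lie in $[c\omega,C\omega]$.

With $j$ a uniform sign independent of $y$,
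$$(F_1-F_0)'(v)=\frac\omega2\,\mathbb E\Big[\zeta\Big(\frac{x_0(1+\eta jf_H)}{1+v}\Big)-\zeta\Big(\frac{x_0}{1+v}\Big)\Big].$$
The linear Taylor term has mean zero. So this derivative has constant sign on $[-\eta,\eta]$, and
$$c\omega/M\le|(F_1-F_0)'(v)|\le C\omega/M.\tag{15}$$

For a class $\mathcal P\subset\{q_v\}$, let $\epsilon_0$ and $\epsilon_1$ be the two excess divergences. By Step 4, every estimator satisfies
$$\mathbb E_0\epsilon_0(\tilde q)+\mathbb E_1\epsilon_1(\tilde q)\ge\tfrac34\min_{\mathcal P}(\epsilon_0+\epsilon_1).\tag{16}$$

**Step 6: convex classes.** Take $\mathcal P=\{q_v:|v|\le\eta\}$ and $\omega=\max\{1/\Lambda,D/N\}$. Then $\omega\le\omega_0$ for large $C_0$, and the leverage is at most $\Lambda$.

The minimizer of $F_0$ is $0$. By (15) and $F_1''\le C\omega$, the minimizer $v_1$ of $F_1$ has $|v_1|\ge c/M$. Strong convexity and (14) give
$$\min_{\mathcal P}(\epsilon_0+\epsilon_1)\ge\frac{c\omega}{M^2}\ge\frac{cD^2}{\omega N^2}\log^2\Big(e+\frac{N\omega}D\Big)\ge c\,\Gamma_N(D,\Lambda).$$
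By (16), $\mathfrak M_{\rm cvx}\ge c\,\Gamma_N(D,\Lambda)$.

**Step 7: arbitrary classes.** Take $\omega=\omega_0$, and put $\bar F=(F_0+F_1)/2$ and $v_-=-\eta/2$. We have $F_0(0)<F_0(v_-)<F_0(\eta)$, with gaps at least $c$.

For large $C_0$, the number $M$ is large, so by (15) the same ordering holds for $\bar F$. Hence some $v_+\in(0,\eta)$ satisfies $\bar F(v_+)=\bar F(v_-)$.

Take $\mathcal P=\{q_{v_-},q_{v_+}\}$. The numbers $F_0(v_+)-F_0(v_-)$ and $F_1(v_+)-F_1(v_-)$ sum to zero. By (15), they differ by at least $c/M$. So $\min_{\mathcal P}(\epsilon_0+\epsilon_1)\ge c/M\ge c\rho_N$, using (14). By (16), $\mathfrak M_{\rm all}\ge c\rho_N$. $\square$

## E Proof of Proposition 2

**The problem.** Let $y$ be uniform on $[0,1]$, and let $\theta$ be an independent uniform sign. Let $\mathcal P$ consist of $q_v=(1+v\theta)/2$ for $|v|\le\eta$, so that $p=q_0$.

Choose the constant $\eta\le1/4$ so small that all ratios $q_w/q_v$ lie in $I$, that $\nu'(1)+\eta\in J$, and that
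$$\eta':=\nu^*(\nu'(1)+\eta)-\nu'(1)\in[\eta,\,6\eta/5].$$
This is possible because $\nu^*(\nu'(1))=\nu'(1)$ and $\tau(\nu'(1))=1$.

Let $k=\lfloor D/2\rfloor-1$. Let $\mathcal U$ consist of the critics $u_{q_v}$ together with the critics
$$u_A=\nu'(1)+\eta\,\mathbf 1\{\theta=1,\ y\in A\},$$
where $A$ is a union of at most $k$ intervals. The two families have pseudo-dimension at most $1$ and $2k$. Their union has pseudo-dimension at most $2k+2\le D$.

**The critics $u_A$.** Direct calculation gives
$$\widehat\Phi_N(q_v,u_A)=\eta\,P_N(\theta=1,\,y\in A)-\tfrac{1+v}2\,\eta'\,P_N(y\in A).\tag{17}$$
Sort the sample by $y$. The signs remain independent and uniform. Form $k$ consecutive blocks of length $l=\lfloor N/k\rfloor$, and put $j=\lfloor\frac12\log_2l\rfloor$.

For large $C_0$, a block contains no run of $j$ plus signs with probability at most $\exp(-\lfloor l/j\rfloor/\sqrt l)\le1/8$. By Markov's inequality, with probability at least $3/4$, at least half the blocks contain such a run.

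On this event, let $A$ cover one run in each such block and no other sample point. Since $(1+v)\eta'/2\le3\eta/4$, (17) gives
$$\Psi(v):=\max_A\widehat\Phi_N(q_v,u_A)\ge\frac{\eta kj}{8N}\ge c_1\rho_N\qquad\text{for all }|v|\le\eta.$$
The function $\Psi$ is a maximum of finitely many affine functions. Any of them that takes a positive value has strictly negative slope. So $\Psi$ is strictly decreasing.

**The remaining critics.** With probability at least $3/4$, the sample mean of the signs satisfies $|\bar\theta|\le2/\sqrt N\le\eta$. The critics $u_{q_w}$ depend only on $\theta$. With $\mathsf D$ as in Appendix D.1, Fenchel's inequality gives
$$\sup_w\widehat\Phi_N(q_v,u_{q_w})\le\mathsf D(\bar\theta,v)\le C(1/N+v^2).$$
Take $v_0=c_2\sqrt{\rho_N}<\eta$ with $c_2$ small. Since $N\rho_N\ge\log C_0$, the last bound is below $c_1\rho_N$ for all $|v|\le v_0$ once $C_0$ is large.

Both events hold with probability at least $1/2$. On their intersection, the objective in (2) equals the strictly decreasing function $\Psi$ on $[-v_0,v_0]$. It therefore has no minimizer in $(-v_0,v_0)$. Every minimizer $v$ has $\epsilon(q_v)=\mathsf D(0,v)\ge cv_0^2\ge c\rho_N$. $\square$
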